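# THE VALUE OF RECALL IN HOUSE SELLING UNDER A NONINCREASING DISCOUNT FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The house-selling problem with iid nonnegative offers of finite mean is considered, with and without the right to recall a rejected offer. The discount function may be any deterministic nonincreasing function, the cost per offer is nonnegative and nondecreasing, and the seller may quit at any time. It is shown that recall multiplies the optimal return by at most the Hill–Kertz constant 1.3414…, and that no smaller constant will do. This holds for Poisson arrivals and in discrete time. An application to repeated sales is given.

## 1. INTRODUCTION

Let $Y_1,Y_2,\dots$ be iid nonnegative offers with cdf $F$ and finite mean. They arrive at the epochs $t_1,t_2,\dots$ of an independent Poisson process with positive, locally integrable rate $\mu(t)$. Let $M_t$ be the largest offer received by time $t$, and $L_t$ the offer arriving exactly at time $t$, each being zero if there is no such offer. For a deterministic discount function $d\ge0$ and cost rate $c\ge0$, the optimal returns with and without recall are

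$$R=\sup_\tau E\Big[d(\tau)M_\tau-\int_0^\tau d(t)c(t)\,dt\Big],\qquad W=\sup_\tau E\Big[d(\tau)L_\tau-\int_0^\tau d(t)c(t)\,dt\Big],\tag{1}$$

where $\tau$ ranges over the bounded stopping times.

Ross [13, Example 4] observed that when $d$ is exponential and $\mu$ and $c$ are constant, the infinitesimal look-ahead rule never goes back to an old offer, so that $R=W$. He then remarked that the look-ahead approach allows a general discount function. The equality $R=W$ does not extend so far, and we ask by how much it can fail.

Let $\gamma\approx0.34149$ be the root of

$$\int_0^1\frac{dy}{\gamma+y-y\log y}=1,\tag{2}$$

and let $\rho=1+\gamma$. We prove that if $d$ is nonincreasing and $c/\mu$ is nondecreasing, then

$$R\le\rho W,\tag{3}$$

and that $\rho$ is best possible.

When $c=0$ and $d$ is the indicator of $[0,T]$, recall is as good as foresight. In this case (3) is Allaart's Poisson form [2] of the prophet inequality of Hill and Kertz [6], [8] (see also [4]). For general $d$, the best earlier bound known to us is $R\le2W$, which follows from the Krengel–Sucheston inequality [11] and the treatment of costs in [10]. That argument compares both sellers with a prophet, and Example 1 shows that no such comparison can improve on 2.

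Section 2 concerns a single stage of offers and proves that a certain inequality between the two sellers is preserved by discounting. Section 3 deduces (3) and its discrete time analogue. Section 4 applies the result to the discounted and average return criteria for repeated sales.

## 2. A SINGLE STAGE

By a *tail* we mean a nonincreasing, right continuous, integrable function $G:[0,\infty)\to[0,\infty)$. A *stage* with tail $G$ is a unit interval of time during which offers exceeding $y$ arrive at Poisson rate $G(y)$. Its largest offer $M=M_G$ satisfies $P\{M\le y\}=e^{-G(y)}$.

Put $\phi(y)=\phi_G(y)=\int_y^\infty G$. For $u\ge0$, let $v$ solve

$$v'(r)=\phi(v(r)),\qquad v(0)=u,$$

and let $g(u)=g_G(u)=v(1)$. Then $g(u)$ is the optimal return of a seller without recall who receives $u$ if he accepts nothing. It is attained by accepting the first offer which exceeds $v(r)$, where $r$ is the time remaining (Karlin [7]).

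Write $w(r)=\phi(v(r))$ and $q(r)=G(v(r))$, so that $w'=-qw$ almost everywhere. If $\phi(u)=0$, then $g(u)=u$. If $\phi(u)>0$, then $w>0$ and

$$\int_u^{g(u)}\frac{dy}{\phi(y)}=1,\tag{4}$$

whence $g'(u)=w(1)/w(0)$. Thus $g$ is Lipschitz and, with at most one exceptional $u$,

$$g'(u)=s(u),\qquad\text{where } s(u)=\exp\Big(-\int_0^1q(r)\,dr\Big).\tag{5}$$

Let $D(y)=\gamma+y-y\log y$, and define $\eta$ by $\int_0^{\eta(r)}dy/D(y)=r$. Then $\eta'=D(\eta)$, $\eta(0)=0$ and, by (2), $\eta(1)=1$. Let

$$\bar\eta(\ell)=\frac1\ell\int_0^\ell\eta(r)\,dr.$$

The only numerical information about $\gamma$ which we use is $0.341<\gamma<0.342$.

**Lemma 2.1:**

$\bar\eta(\ell)\le1/4$ for $\ell\le2/3$, and $\bar\eta(\ell)\le1/3$ for $\ell\le3/4$.

**Proof:**

On $[0,1]$ the function $D$ is positive, increasing and concave. Hence $1/D$ is convex, and $\eta$ is increasing and convex. In particular, $\eta(r)\le r$ and $\bar\eta$ is increasing. With $b=0.575$ we have

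$$D(1/12)<0.633,\quad D(1/4)>0.937,\quad D(b)>1.234,\quad D(1)>1.341.$$

The trapezoidal bound gives

$$\int_b^1\frac{dy}{D(y)}\le0.2125\Big(\frac1{1.234}+\frac1{1.341}\Big)<\frac13,$$

and so $\ell_0=\eta^{-1}(b)>2/3$. Using Jensen's inequality on $[0,1/4]$, and bounding $1/D$ by its chord on $[1/4,b]$, we get

$$\begin{aligned}\int_0^{\ell_0}\Big(\eta-\frac14\Big)dr&=\int_0^b\frac{y-1/4}{D(y)}\,dy\\&\le-\frac1{32D(1/12)}+\frac{(b-1/4)^2}{6}\Big(\frac1{D(1/4)}+\frac2{D(b)}\Big)<-0.049+0.048<0.\end{aligned}$$

This proves the first assertion. The second follows from $\bar\eta(3/4)\le\frac43\big(\frac16+\frac1{12}\cdot\frac34\big)<\frac13$.

Q.E.D.

Now let

$$\Delta=\rho\,(g(u)-u)-E(M-u)^+,$$

and for a level $m>u$ put

$$a=m-u,\qquad p=e^{-G(m)},\qquad\bar p=\frac1a\int_u^me^{-G(y)}\,dy\le p.$$

**Lemma 2.2:**

(i) $\Delta\ge0$.

(ii) If $u<m<g(u)$ and $v(\ell)=m$, then for all $0<x\le1$,

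$$\Delta\ge a\big[(1-x)\bar p+\bar\eta(\ell)\log x\big].\tag{6}$$

**Proof:**

If $\phi(u)=0$, then $\Delta=0$ and (ii) is vacuous. Otherwise, substitute $y=v(r)$ below $g(u)$ and use $1-e^{-G}\le G$ above it. This gives

$$E(M-u)^+=\int_u^\infty(1-e^{-G})\,dy\le\int_0^1(1-e^{-q})w\,dr+w(1).$$

Also $g(u)-u=\int_0^1w\,dr$, and

$$w(1)=\int_0^1(\eta w)'\,dr=\int_0^1(\gamma+\eta-\eta\log\eta-\eta q)\,w\,dr.$$

Therefore

$$\Delta\ge\int_0^1Bw\,dr,\qquad B=e^{-q}-\eta+\eta\log\eta+\eta q.$$

The inequality $\log t\le t-1$, at $t=xe^{-q}/\eta$, shows that

$$B\ge(1-x)e^{-q}+\eta\log x.$$

Taking $x=1$ gives $B\ge0$, and hence (i).

For (ii), discard the integral over $(\ell,1]$. We have $\int_0^\ell w\,dr=a$ and $\int_0^\ell e^{-q}w\,dr=a\bar p$. Since $\eta$ is increasing and $w$ is nonincreasing, Chebyshev's integral inequality gives $\int_0^\ell\eta w\,dr\le a\bar\eta(\ell)$. As $\log x\le0$, (6) follows.

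Q.E.D.

**Remark:**

Part (i) is Allaart's inequality [2], and the differential equation for $\eta$ is that of Kertz [8]. The proof is included because we need the remainder (6).

**Lemma 2.3:**

Let $u>0$ and $m\ge0$. Let $f$ be convex and nondecreasing on $[0,\infty)$, with $f(0)\le\rho u$ and $f(y)=y$ for $y\ge m$. Then at least one of the following holds:

$$Ef(M)\le\rho g(u),\tag{7}$$

$$E[M;\,M>m]\le\rho\big(g(u)-u\,s(u)\big).\tag{8}$$

**Proof:**

If $m\le\rho u$, then $f(y)\le\max(y,m)\le\rho u+(y-u)^+$, and (7) follows from $\Delta\ge0$. Suppose then that $m>\rho u$, so that $a>\gamma u$.

Let $\ell$ be the largest $r\in[0,1]$ with $v(r)\le m$. If $\ell<1$, then Lemma 2.2(ii) applies. Since $q\ge G(m)$ on $[0,\ell]$, we have $s=s(u)\le p^\ell$. Moreover,

$$E[M;\,M>m]=E(M-u)^++u(1-p)-a(p-\bar p),$$

so that (8) is equivalent to

$$u(\rho s-\gamma-p)\le\Delta+a(p-\bar p).\tag{9}$$

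The right side of (9) is nonnegative. There are three cases.

*Case 1: $\ell\ge3/4$.* By concavity, $p^\ell\le1-\ell(1-p)$. Since $\rho>4/3$,

$$\rho s-\gamma-p\le(1-p)(1-\rho\ell)\le0,$$

and (9) holds.

*Case 2: $2/3\le\ell<3/4$.* Take $x=2/3$ in (6). By Lemma 2.1 and $\frac13\log\frac32<0.136$, the right side of (9) is at least

$$a(\bar p/3-0.136+p-\bar p)\ge a(p/3-0.136).$$

By the arithmetic-geometric mean inequality,

$$\Big(1+\frac\gamma3\Big)p+0.864\gamma\ge1.113\,p+0.294\ge3\,(0.5565^2\cdot0.294)^{1/3}p^{2/3}\ge1.349\,p^{2/3}\ge\rho s.$$

That is, $\rho s-\gamma-p\le\gamma(p/3-0.136)$. If the left side of (9) is positive, it is therefore at most $\gamma u(p/3-0.136)\le a(p/3-0.136)$. So (9) holds.

*Case 3: $\ell<2/3$.* Here we prove (7). Let $\theta_0=\rho u/m<1$. Convexity gives $f(y)\le y+\theta_0(m-y)^+$, and so

$$\begin{aligned}Ef(M)\le Ef(\max(M,u))&\le u+E(M-u)^++\theta_0a\bar p\\&=\rho g(u)-\gamma u-\Delta+\theta_0a\bar p.\end{aligned}$$

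Let $h(\theta)=\gamma\theta/(\rho-\theta)$, and note that $h(\theta_0)=\gamma u/a$. It is thus enough to show that

$$\theta\bar p\le h(\theta)+\Delta/a\qquad\text{for all }0\le\theta\le1.\tag{10}$$

For $\theta\le8/9$, put $\xi=\sqrt{1-\theta}\in[1/3,1]$. Then $\xi^2\le(4\xi-1)/3\le\gamma(4\xi-1)$, so that $\rho-\theta=\gamma+\xi^2\le4\gamma\xi$. Since $-2\log\xi\le1/\xi-\xi$, it follows that

$$-\frac14\log(1-\theta)\le\frac\theta{4\xi}\le h(\theta).$$

Now (10) follows from Lemma 2.1 and (6) with $x=1-\theta$. On $[8/9,1]$ we have $h'(\theta)=\gamma\rho/(\rho-\theta)^2>1\ge\bar p$, so (10) extends to that interval.

Q.E.D.

Let $\mathcal F$ be the class of convex nondecreasing functions $f$ on $[0,\infty)$ which have slope at most 1 and satisfy $f(y)\ge y$. In the next lemma, $f(y)$ stands for the value at the end of the stage to a seller who can recall the offer $y$, and $u$ for the value to a seller without recall.

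**Lemma 2.4:**

Let $f\in\mathcal F$ and $u\ge0$ satisfy $f(0)\le\rho u$ and $Ef(M)\le\rho g(u)$. Then for every $0<\delta\le1$,

$$E\max\big(M,\delta f(M)\big)\le\rho g(\delta u).$$

**Proof:**

If $u=0$, then $f(y)=y$ and there is nothing to prove. Let $u>0$, and for $t\ge1$ put

$$J(t)=\rho\,t\,g(u/t)-E\max\big(tM,f(M)\big).$$

This function is locally Lipschitz, and $J(1)\ge0$. We must show that $J(1/\delta)\ge0$.

For $t>1$, the function $ty-f(y)$ is strictly increasing in $y$ and has a unique zero $m$. By (5), for almost every $t$,

$$J'(t)=\rho\big(g(u/t)-(u/t)\,s(u/t)\big)-E[M;\,M>m].$$

Apply Lemma 2.3 to the function $\max(y,f(y)/t)$ and the number $u/t$. Alternative (7) says that $J(t)\ge0$, and alternative (8) says that $J'(t)\ge0$. Hence $J'\ge0$ almost everywhere on $\{J<0\}$.

If $J(t_1)<0$, let $t_0$ be the last zero of $J$ in $[1,t_1]$. Then $J(t_1)=\int_{t_0}^{t_1}J'\,dt\ge0$, a contradiction.

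Q.E.D.

## 3. THE VALUE OF RECALL

For tails $G$ and $H$, write $G\succeq H$ if $H=\kappa G$ for some nonincreasing function $\kappa:[0,\infty)\to[0,\infty)$. Apart from the total arrival rates, this is the hazard rate order. It is reflexive and transitive. Also, $G\succeq H$ implies $G+H\succeq H$, because $\kappa/(1+\kappa)$ is nonincreasing.

We first show that merging two such stages into one cannot help the seller without recall.

**Lemma 3.1:**

If $G\succeq H$, then $g_{G+H}(u)\le g_G(g_H(u))$ for all $u\ge0$.

**Proof:**

If $\phi_H(u)=0$, both sides equal $g_G(u)$. Otherwise let $b=g_H(u)$ and $b'=g_G(b)$. Then $\phi_H(b)>0$, so $\phi_G(b)>0$, and hence $\phi_G>0$ on $[u,b']$.

On this interval the ratio $\phi_H(y)/\phi_G(y)$ is nonincreasing, being the $G$-weighted average of $\kappa$ over $(y,\infty)$. Let $\alpha>0$ be its value at $b$. By (4),

$$\int_u^{b'}\frac{dy}{\phi_G+\phi_H}\ge\frac\alpha{1+\alpha}\int_u^b\frac{dy}{\phi_H}+\frac1{1+\alpha}\int_b^{b'}\frac{dy}{\phi_G}=1.$$

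Applying (4) to $G+H$ gives $g_{G+H}(u)\le b'$.

Q.E.D.

**Theorem 3.2:**

Let independent stages with tails $G_1\succeq\dots\succeq G_n$ occupy the intervals $(0,1],\dots,(n-1,n]$. Suppose that there are no costs, and that the discount is $d_j$ throughout stage $j$, where $d_1\ge\dots\ge d_n>0$. Then the optimal returns with and without recall satisfy $R\le\rho W$.

**Proof:**

Let $\delta_j=d_j/d_{j-1}$. Starting from $f_n(y)=y$ and $u_n=0$, define

$$\begin{aligned}\hat f_j(y)&=Ef_j\big(\max(y,M_{G_j})\big),&f_{j-1}(y)&=\max\big(y,\delta_j\hat f_j(y)\big),\\\hat u_j&=g_{G_j}(u_j),&u_{j-1}&=\delta_j\hat u_j.\end{aligned}$$

All the functions $f_j$ and $\hat f_j$ belong to $\mathcal F$. A seller with recall loses nothing by stopping only at the ends of stages, so backward induction gives $R=d_1\hat f_1(0)$. Likewise $W=d_1\hat u_1$.

We claim that for each $j$,

$$Ef_j(M_G)\le\rho\,g_G(u_j)\qquad\text{for every tail }G\succeq G_j.\tag{11}$$

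For $j=n$ this is Lemma 2.2(i). Suppose that it holds for some $j\ge2$. Taking $G=G_j$ gives $\hat f_j(0)\le\rho\hat u_j$.

Now let $G\succeq G_{j-1}$. Then $G\succeq G_j$ and $G+G_j\succeq G_j$. The maximum of independent copies of $M_G$ and $M_{G_j}$ is distributed as $M_{G+G_j}$. Hence, by (11) and Lemma 3.1,

$$E\hat f_j(M_G)=Ef_j(M_{G+G_j})\le\rho\,g_{G+G_j}(u_j)\le\rho\,g_G(\hat u_j).$$

Lemma 2.4, applied to $\hat f_j$, $\hat u_j$ and $\delta_j$, yields (11) for $j-1$.

The theorem is the case $j=1$, $G=G_1$ of (11).

Q.E.D.

We return to problem (1). Costs are removed by truncating each offer at its reservation value. The reservation value is that of Weitzman [16], and the truncation device is due to Kleinberg, Waggoner and Weyl [10].

**Lemma 3.3:**

Let $\mu\equiv1$, and restrict $\tau$ to $[0,T]$. Suppose that $d>0$ and $c\ge0$ are left continuous step functions, with $d$ nonincreasing and $c$ nondecreasing. Then $R\le\rho W$.

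**Proof:**

Let $z(t)$ be the least $z\in[0,\infty]$ with $E(Y_1-z)^+\le c(t)$. Then $z$ is a nonincreasing step function, and $E(Y_1-z(t))^+=c(t)$ whenever $z(t)>0$. Let $R^*$ and $W^*$ be the optimal returns when costs are dropped and $Y_i$ is replaced by $Y_i^*=\min(Y_i,z(t_i))$.

Each interval on which $d$ and $c$ are constant becomes a stage when its length is rescaled to one. Its tail is a positive multiple of $(1-F(y))1_{\{y<z\}}$. These tails decrease in the order $\succeq$, so $R^*\le\rho W^*$ by Theorem 3.2.

For any stopping time $\tau\le T$, the compensation formula for the Poisson process gives

$$E\sum_{t_i\le\tau}d(t_i)(Y_i-Y_i^*)\le E\int_0^\tau d(t)c(t)\,dt,\tag{12}$$

with equality if $z>0$ on $(0,\tau)$. For $t_i\le\tau$ we have

$$d(\tau)Y_i\le d(\tau)Y_i^*+d(t_i)(Y_i-Y_i^*),$$

and so (12) implies $R\le R^*$.

Next take the optimal rule without recall for the truncated problem, and let it quit as soon as $z$ vanishes. While $z(t)>0$ its threshold is below $z(t)$. Indeed, no later truncated offer exceeds $z(t)$, the discount does not increase, and there may be no later offer at all. The rule therefore accepts any offer with $Y_i>Y_i^*$.

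For this rule, only the accepted offer can contribute to the sum in (12), and (12) is an equality. So the rule earns $W^*$ in the original problem, and $W\ge W^*$.

Q.E.D.

The main result now follows by approximation.

**Theorem 3.4:**

In problem (1), if $d$ is nonincreasing and $c/\mu$ is nondecreasing, then

$$W\le R\le\rho W.$$

The constant $\rho$ cannot be replaced by a smaller one.

**Proof:**

Clearly $W\le R$. The change of time $t\mapsto\int_0^t\mu$ reduces the problem to one with $\mu\equiv1$ and $c$ nondecreasing. Since $R$ and $W$ are the suprema of their finite horizon versions, we may also restrict $\tau$ to an interval $[0,T]$.

Replace $d$ by $\varepsilon(\lfloor d/\varepsilon\rfloor+1)$ and $c$ by $\varepsilon\lfloor c/\varepsilon\rfloor$. As $EM_T<\infty$, this changes the return of every rule by $O(\varepsilon)$, uniformly over rules. Making these step functions left continuous alters them at finitely many points. This cannot decrease $R$. It leaves $W$ unchanged, because almost surely no offer arrives at those points. Now apply Lemma 3.3 and let $\varepsilon\to0$.

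Finally, for $\mu\equiv1$, $c\equiv0$ and $d=1_{[0,T]}$ we have $R=EM_T$. Allaart [2, Theorem 3.2 and Remark 3.6] showed that in this case the supremum of $EM_T/W$ over $F$ and $T$ is $\rho$.

Q.E.D.

Thus, among all nonincreasing discount functions and all nondecreasing costs per offer, a plain deadline with free offers is the worst case for a seller without recall. The proof does not require the look-ahead stopping set to be closed in the sense of [13], nor does it identify the optimal rule with recall. The optimal rule without recall, for general $d$ and no costs, was studied by Elfving [5] and Siegmund [14].

**Corollary 3.5:**

Let the offers $Y_1,\dots,Y_n$ arrive one per period. Let $d_1\ge\dots\ge d_n>0$ and $0\le c_1\le\dots\le c_n$. Then

$$\sup_\tau E\Big[d_\tau\max_{j\le\tau}Y_j-\sum_{j\le\tau}d_jc_j\Big]\le\rho\,\sup_\tau E\Big[d_\tau Y_\tau-\sum_{j\le\tau}d_jc_j\Big],$$

where $0\le\tau\le n$, and $\tau=0$ earns zero.

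**Proof:**

The argument of Lemma 3.3, with a sum in place of the integral in (12), removes the costs and replaces $Y_j$ by $\min(Y_j,z_j)$, where $z_1\ge\dots\ge z_n$. We may then suppose that $F(0)>0$. For if each offer is replaced by zero with probability $\varepsilon$, backward induction shows that both values converge to the original ones as $\varepsilon\to0$.

Now $G_j(y)=-\log F(y)\,1_{\{y<z_j\}}$ is a tail, $G_1\succeq\dots\succeq G_n$, and $\min(Y_j,z_j)$ is distributed as $M_{G_j}$. The value with recall is therefore the $R$ of Theorem 3.2. The value without recall is at least the $W$ of that theorem, by backward induction and the inequality $E\max(u,M_{G_j})\ge g_{G_j}(u)$.

Q.E.D.

**Example 1:**

The seller with recall cannot be replaced in (3) by a prophet, who earns $E\max_id(t_i)Y_i$. Take $\mu\equiv1$ and $c\equiv0$. Let an offer equal $N^2$ with probability $N^{-4}$, and 1 otherwise. Let $d=1$ on $[0,N]$, $d=1/N$ on $(N,N+N^3]$, and $d=0$ afterwards.

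With probability asymptotic to $1/N$, a large offer arrives in the second interval and pays the prophet $N$. Otherwise he earns at least 1 with probability tending to one. His return is thus at least $2-o(1)$.

For the seller with recall, large offers in the first interval contribute at most $1/N$. If there is none, stopping by time $N$ earns at most 1, and continuing past $N$ earns at most $1+1/N$ on average. Hence $W\le R\le1+2/N$.

**Example 2:**

The condition on costs cannot be dropped. Take $\mu\equiv1$ and $d=1_{[0,T]}$, and choose $F$ and $T$ so that the cost-free values satisfy $R_0>W_0$. Charge a total $K\in(W_0,R_0)$ at a constant rate over $[0,\varepsilon]$, and nothing later. Then $R\ge R_0-K>0$.

Without recall, continuing past $\varepsilon$ costs $K$ and brings at most $W_0$. So $W\le\varepsilon EY_1$, and no inequality of the form (3) holds for all $\varepsilon$.

**Remark:**

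Comparisons with a prophet under discounting are studied by Kim and Perchet [9], and under recall at a reduced price by Benomar, Baudry and Perchet [3]. Recent work [12], [15] obtains the constant $\rho$ against a prophet for arbitrary independent nonnegative offers, provided that the seller chooses their order. Here the order is fixed, and Example 1 shows that the corresponding prophet inequality is false.

One may also read $d$ as the survival function of an independent horizon which ends the sale without warning. Our bound then holds for every horizon distribution. Against a prophet who collects the best offer preceding the horizon, there is no constant bound at all [1].

## 4. REPEATED SALES

Suppose now that the problem starts afresh after each sale or withdrawal, and that a fee $K>0$ is paid at the beginning of each cycle. For $\lambda\ge0$, let

$$\psi_R(K)=\sup_\tau\frac{E\big[e^{-\lambda\tau}M_\tau-\int_0^\tau e^{-\lambda t}c(t)\,dt\big]-K}{E\int_0^\tau e^{-\lambda t}\,dt},\tag{13}$$

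where $\tau$ is bounded and $E\tau>0$. Define $\psi_W(K)$ in the same way, with $L_\tau$ in place of $M_\tau$.

When $\lambda=0$, the ratio in (13) is the long run average return. When $\lambda>0$, it is $\lambda$ times the total discounted return. As in [13, Lemma 4.1], such a ratio is handled by adding a constant to the cost rate.

**Theorem 4.1:**

Let $\mu$ be nonincreasing and $c$ nondecreasing. If $\psi_R(K)>0$, then

$$\psi_W(K/\rho)\ge\psi_R(K).$$

**Proof:**

Let $0\le b<\psi_R(K)$, and let $R_b$ and $W_b$ be the values (1) for $d(t)=e^{-\lambda t}$ and cost rate $c+b$. By (13), $R_b>K$. Since $(c+b)/\mu$ is nondecreasing, Theorem 3.4 gives $W_b>K/\rho$.

Thus some rule without recall earns more than $K/\rho$ at cost rate $c+b$. This rule has $E\tau>0$, and its ratio with fee $K/\rho$ exceeds $b$. Now let $b\uparrow\psi_R(K)$.

Q.E.D.

**Remark:**

Under these conditions, a profitable seller is fully compensated for the loss of recall by a reduction of 25.5 per cent in the fee.

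The factor $\rho$ is again best possible, already for $\lambda=0$. Given $1\le\rho'<\rho$, choose $F$, $T$ and $K$ so that the cost-free deadline values satisfy $\rho'W_0<K<R_0$. Let $\mu\equiv1$, with $c=0$ on $[0,T]$ and $c=EY_1$ afterwards. After $T$, the expected cost equals the expected sum of the offers received. A cycle without recall therefore earns at most $W_0$ before the fee, and $\psi_W(K/\rho')\le0<\psi_R(K)$.
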